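\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tU}{\widetilde U}
\newcommand{\bP}{\overline P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Network Utility Maximization with Unknown Utility Functions Takes\\ $\widetilde\Theta(\min\{1/\varepsilon,\,n^{1/3}\})$ Rounds of User Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bilevel network utility maximization (NUM), the network allocates rates according to surrogate utility functions, and the surrogates are tuned from user feedback. A user who does not know her utility function can evaluate only a rate that she actually receives. This paper asks how many rounds of such feedback are needed to reach the global optimum. For $n$ users with concave nondecreasing utilities and relative accuracy $\varepsilon$, we show that the answer is $\min\{1/\varepsilon,n^{1/3}\}$, up to factors polylogarithmic in $n/\varepsilon$. The upper bound uses utility values only. It does not depend on the number of links or on any Lipschitz, smoothness or curvature constant. A deterministic distributed tuning rule attains the $1/\varepsilon$ bound on every network, and the $n^{1/3}$ bound on every network with short routes. For long routes we obtain the $n^{1/3}$ bound by a minimax argument. The lower bound holds for randomized centralized algorithms that also observe gradients. At high accuracy it holds on a line network, and on networks whose routes have at most three links.
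\end{abstract}

\section{Introduction}
Network utility maximization (NUM) describes congestion control as a distributed method for maximizing the sum of the users' utilities under capacity constraints \cite{kelly,low,srikant}. The classical theory takes the utilities as given. Ji and Ying \cite{ji} proposed a bilevel architecture for the case in which even the users do not know them. Its lower level runs an ordinary NUM algorithm on concave surrogate utilities. Its upper level asks the users about the rates they received and adjusts the surrogates. For smooth, possibly nonconcave utilities, they proved that $K$ upper-level iterations give a squared projected hypergradient of order $1/K$, with constants that grow with the network. They proved global optimality for $\alpha$-fair utilities on a single link, and left the multi-link case open.

User feedback is the scarce resource in this architecture. Congestion control runs on the time scale of round trips, whereas a rating may take a whole session. This leads to the following question.

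{\em How many rounds of user feedback does a network need in order to find a globally optimal allocation?}

General convex optimization gives two answers when the utilities are concave and gradients are reported. Subgradient methods take $O(1/\varepsilon^2)$ rounds, with a constant that depends on Lipschitz bounds and diameters, and cutting-plane methods take $O(n\log(1/\varepsilon))$ rounds \cite{ny}. For decomposable objectives, Dong et al.~\cite{dong} need a number of single-function queries that is nearly linear in $n$. Their queries are sequential and are not restricted to feasible allocations. Fu and Modiano \cite{fu} study regret in stochastic queueing networks with a central scheduler, and Fontaine et al.~\cite{fontaine} study noisy gradients under one budget. The closest query model that we know is that of Maehara and Yamaguchi \cite{maehara}. They repeatedly query solutions of an optimistic packing program and finish with a pessimistic one. For several classes of programs they need $\widetilde O(1/(\varepsilon p))$ iterations, assuming a linear objective with independent bounded integer coefficients, each maximal with probability at least $p$.

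We answer the question for arbitrary concave nondecreasing utilities. Our contributions are as follows.
\begin{itemize}
\item We give a deterministic distributed algorithm in which each user builds an optimistic surrogate from her own ratings. On every network it finds a $(1-\varepsilon)$-optimal allocation in $\widetilde O(1/\varepsilon)$ rounds, with no messages beyond those of the lower level. If routes have at most $L$ links, a second mode takes $\widetilde O(L+(Ln)^{1/3})$ rounds. This is polylogarithmic in $1/\varepsilon$, without smoothness or strong concavity.
\item We show that $\widetilde O(n^{1/3})$ rounds suffice for every convex capacity region, however long the routes and however many the constraints. This bound is information-theoretic.
\item We prove a matching lower bound for all algorithms. Thus, up to logarithmic factors, central control, randomization and gradient feedback cannot improve the $1/\varepsilon$ rate in general, or the $n^{1/3}$ rate on networks with short routes.
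\end{itemize}

Several of our tools come from other settings. Successive piecewise-linear approximation of separable objectives is classical \cite{hochbaum}, and our phases are a form of iterative refinement \cite{adil}. The potential argument for regularized optima is adapted from decremental matching \cite{jambulapati,chen}. Our scheduling step is a version of iterative packing \cite{parekh}, and a cube root arises from a comparable balance in width-reduced flow algorithms \cite{christiano}. The lower bound uses pointer chasing \cite{nisan}. The passage from a Bayesian strategy to a worst-case one follows the approach of \cite{bubeck}.

\section{Problem Formulation}
The network has at most $n$ users, where $n\ge2$, and a set $\mathcal L$ of links with capacities $c_l>0$. User $r$ has a nonempty route $\mathcal L_r\subseteq\mathcal L$, and $L=\max_r|\mathcal L_r|$. The capacity region is
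\[
\X=\Big\{x\ge0:\ \sum_{r:\,l\in\mathcal L_r}x_r\le c_l\ \text{ for all } l\in\mathcal L\Big\}.
\]
The peak rate of user $r$ is $\bar x_r=\max_{x\in\X}x_r$, which equals $\min_{l\in\mathcal L_r}c_l$. Inequalities and minima of vectors are coordinatewise. For any family of functions $F_r$ we write $F(x)=\sum_rF_r(x_r)$.

\begin{Assumption}\label{as}
Each true utility $\tU_r:[0,\bar x_r]\to\mathbb R$ is continuous, concave and nondecreasing, and $\tU_r(0)=0$.
\end{Assumption}
Let $\OPT=\max_{\X}\tU$. We assume $\OPT>0$, since otherwise every allocation is optimal.

\subsection{Rounds of User Feedback}
In one \emph{round}, the network serves an allocation $x\in\X$, and each user $r$ learns the \emph{rating} $\tU_r(x_r)$. There is no other source of information about the utilities.

\begin{Definition}
For $\varepsilon\in(0,\frac12]$, let $K^*(n,\varepsilon)$ be the least $K$ with the following property. For every network with at most $n$ users there is a randomized $K$-round algorithm that, for all utilities satisfying Assumption~\ref{as}, outputs $x\in\X$ with $\tU(x)\ge(1-\varepsilon)\OPT$ with probability at least $2/3$.
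\end{Definition}

\subsection{NUM via Surrogate Tuning}
As in \cite{ji}, the lower level receives one concave surrogate $U_r$ from each user. We write $\mathrm{NUM}(U)$ for any maximizer of $U$ over $\X$. This is a standard NUM problem, and solving it requires no ratings. We assume that it is solved exactly, and we keep the capacities as hard constraints.

Let $z=\mathrm{NUM}(\ln,\dots,\ln)$ be the proportionally fair allocation. Its optimality condition gives the first statement below. The second follows from the first, and the third then follows from Assumption~\ref{as}:
\begin{equation}\label{eq:pf}
\sum_r\frac{y_r}{z_r}\le n\ \ \text{for all } y\in\X,\qquad \bar x\le nz,\qquad \tU(z)\le\OPT\le n\tU(z).
\end{equation}

\section{Algorithm and Main Results}
We first explain the main difficulty. We then present the algorithm and the theorems.

\subsection{Challenges in Learning from Feasible Allocations}
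Users compete for information as well as for capacity, because only a few users of a link can try a high rate in the same round. A natural approach is to extrapolate each utility optimistically and let the network decide which rates to try. However, one new rating can move the optimistic solution to other users, at rates far above any they have tried, and this can happen again in every round.

Our method rests on three facts. First, averaging $T$ optimistic solutions absorbs jumps by a factor of order $T$. Second, on short routes, about $A$ allocations suffice to let every user try $A$ times her fair share. Third, after this has been done, an entropic term limits the sum of all later jump factors to about $n/A$. A typical jump is therefore absorbed when $n/(AT)\lesssim T$, and the choice $A\approx T$ gives $T\approx n^{1/3}$.

\subsection{Proposed Distributed Algorithm}
Fix $\sigma\in(0,\frac14]$, which will be a small constant times $\varepsilon$. Put
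\[
J=\lceil\log_2(n/\sigma)\rceil,\qquad \theta=2^{-J},\qquad \delta_r=\theta^2z_r .
\]
Then $\sigma/2<n\theta\le\sigma$ and $\bar x_r\le2^{3J}\delta_r$.

The algorithm works in phases. A phase with input $x^{\rm in}\in\X$ has \emph{center} $x=(1-\sigma)x^{\rm in}$. The \emph{grid} of user $r$ consists of $0$, $x_r$, $\bar x_r$, and all points $x_r\pm2^i\delta_r$, $i=0,1,\dots$, that lie in $[0,\bar x_r]$. It has at most $6J+5$ points. Let $P_r$ be the piecewise-linear interpolant of $\tU_r$ on the grid. It is concave and nondecreasing, with $P_r\le\tU_r$ and $P(x)=\tU(x)$.

A \emph{probe} at $y\in\X$ lasts $6J+5$ rounds. During it, each user transmits in turn at all her grid points that do not exceed $y_r$, and then at rate zero. Every allocation served is at most $y$, so it is feasible.

Each phase begins with probes at $x+\sigma z$, $x^{\rm in}$ and $z$. At any later time in the phase, let $u_r$ be the largest grid point that user $r$ has rated in the phase. She knows $P_r$ on $[0,u_r]$. Her \emph{optimistic model} $\bP_r$ agrees with $P_r$ there and continues linearly with the last slope. Thus $\bP_r$ is concave and $\bP_r\ge P_r$. Further probes can only decrease $\bP_r$ and its slope. Her \emph{margin} is $b_r=u_r-x_r$ if $u_r<\bar x_r$, and $b_r=\infty$ otherwise. Since the grid offsets double,
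\begin{equation}\label{eq:margin}
b\ge\delta,\qquad y-x\le2b\ \ \text{for every $y$ probed so far in the phase},\qquad \sigma x\le2b .
\end{equation}
The last inequality follows from the second with $y=x^{\rm in}$.

A phase has $J$ epochs, and epoch $j$ uses the scale $\omega_j=2n\cdot2^{-j}$. There are two modes.

\medskip\noindent{\bf Tilt mode.} Let $T=\lceil192J/\sigma\rceil$ and $\alpha_j=\min\{1,\omega_j\}/(24J)$. The surrogate is
\begin{equation}\label{eq:tilt}
U_r(y)=\int_0^y\bP_r'(t)\big(1-\alpha_j\log_2\max\{1,t/\delta_r\}\big)\,dt .
\end{equation}
Both factors of the integrand are nonnegative and nonincreasing, so $U_r$ is concave. The second factor acts like $\alpha$-fairness \cite{mo} with a small exponent.

\medskip\noindent{\bf Sweep mode.} Let $T=\lceil(Ln)^{1/3}\rceil$, $A=\lceil J(n/L^2)^{1/3}\rceil$ and $\tau_j=\omega_j\tU(z)/(4T^2)$. Let $\psi(t)=t\ln t-t+1$ for $t\ge1$, and $\psi(t)=0$ for $t\le1$. The surrogate is the concave function
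\begin{equation}\label{eq:sweep}
U_r(y)=\bP_r(y)-\tau_j\,\psi\Big(\frac{y-x_r}{Az_r}\Big).
\end{equation}
Before the epochs, the users perform a \emph{sweep}. User $r$ takes the target $t_r=\min\{\bar x_r,x_r+Az_r\}$. In order of decreasing target, each user joins the first class in which her target fits on all her links. Each class is then probed, with its members at their targets and all other users at zero.

\begin{algorithm}[h]
\caption{Optimistic Surrogate Tuning}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $z$ and set $x^{\rm in}=z$. In sweep mode, serve $z$ and broadcast $\tU(z)$.
\FOR{each phase}
\STATE Set $x=(1-\sigma)x^{\rm in}$ and form the grids. Probe $x+\sigma z$, $x^{\rm in}$ and $z$.
\STATE In sweep mode, perform the sweep.
\FOR{each epoch $j=0,\dots,J-1$ and, within it, each step $s=0,\dots,T$}
\STATE Each user forms $U_r$ from her current $\bP_r$ by \eqref{eq:tilt} or \eqref{eq:sweep}. Probe $\mathrm{NUM}(U)$.
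\ENDFOR
\STATE Let $x^{\rm out}$ be the NUM solution for the surrogates $P_r(\min\{\cdot,u_r\})$. Set $x^{\rm in}=x^{\rm out}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In tilt mode, a user needs only $n$, $\sigma$, her peak rate, and her own rates and ratings. In sweep mode she also needs $L$, the single number $\tU(z)$, and the targets and classes of the users who share a link with her.

\subsection{Main Results}
Assumption~\ref{as} is in force unless stated otherwise, and all implied constants are absolute.

\begin{theorem}\label{th:main}
Let $N=\min\{1/\varepsilon,n^{1/3}\}$ be larger than a suitable absolute constant. Then
\[
\Omega(N/\log N)\ \le\ K^*(n,\varepsilon)\ \le\ O\big(N\log^7(n/\varepsilon)\big).
\]
\end{theorem}
Theorem~\ref{th:main} follows at once from the next three theorems. The first concerns the distributed algorithm.

\begin{theorem}\label{th:alg}
With $\sigma=\Theta(\varepsilon)$ and $O(\log(1/\varepsilon))$ phases, Algorithm~\ref{alg} outputs $x\in\X$ with $\tU(x)\ge(1-\varepsilon)\OPT$. The number of rounds is
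\[
O\big(\varepsilon^{-1}\log^4(n/\varepsilon)\big)\ \text{ in tilt mode},\qquad O\big((L+(Ln)^{1/3})\log^3(n/\varepsilon)\big)\ \text{ in sweep mode}.
\]
\end{theorem}
The second removes the dependence on the route length. It also covers wireless capacity regions. The strategy is centralized, and we do not claim that it is computationally efficient.

\begin{theorem}\label{th:general}
Let $\X\subset\mathbb R^n_{\ge0}$ be compact, convex and downward closed, with nonempty interior. There is a randomized strategy with $O(n^{1/3}\log^7(n/\varepsilon))$ rounds that outputs a $(1-\varepsilon)$-optimal allocation with probability at least $2/3$.
\end{theorem}
The third is the converse. It allows much richer feedback than the algorithms use.

\begin{theorem}\label{th:lower}
Suppose that a round at $x$ reveals each $\tU_r$ on all of $[0,\min\{2x_r,\bar x_r\}]$, together with its one-sided derivatives there. Let $N$ be as in Theorem~\ref{th:main}. There is a network with at most $n$ users on which every randomized algorithm needs $\Omega(N/\log N)$ rounds to be $(1-\varepsilon)$-optimal with probability $2/3$. If $\varepsilon\le1/n$, the network can be chosen to be a line, or chosen to have $L=3$.
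\end{theorem}

\section{Proof of the Main Algorithmic Result}
This section proves Theorem~\ref{th:alg} from four propositions, whose proofs are in the appendix. Fix a phase and let $g=\max_\X P-P(x)$. The last line of Algorithm~\ref{alg} ensures that
\begin{equation}\label{eq:out}
\tU(x^{\rm out})\ \ge\ \max\{P(y):y\in\X,\ y\le u\}\ \ge\ \tU(x).
\end{equation}
We first show that the grid retains about half of the optimality gap.

\begin{proposition}\label{pr:grid}
We have $g\ge\frac12(\OPT-\tU(x))-3\sigma\OPT$. Suppose that there are absolute constants $c_0\in(0,1]$ and $C_0\ge0$ such that every phase, given its input, satisfies
\begin{equation}\label{eq:prod}
\E\,\tU(x^{\rm out})\ge\tU(x)+c_0g-C_0\sigma\OPT .
\end{equation}
Then, with $\sigma=\Theta(\varepsilon)$, the expected optimality gap after $O(\log(1/\varepsilon))$ phases is at most $\varepsilon\OPT/3$.
\end{proposition}

The next proposition turns allocations that only look good under the optimistic model into one that is known to be good.

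\begin{proposition}\label{pr:avg}
Select $S$ probes after the three initial ones, in chronological order. Let $b^s$ and $\bP^s$ be the margins and the model just before the $s$-th selected probe. Let $y^s\in\X$ be at most the point probed, and suppose that $\bP^s(y^s)\ge P(x)+\gamma$, where $\gamma\ge0$. For $\kappa_s\in[0,1]$ define
\[
w^0=0,\qquad w^s=(1-\kappa_s)w^{s-1}+\kappa_s(y^s-x)/4 .
\]
\begin{enumerate}
\item[(a)] If $w^s\le b^s$ for all $s$, then $x+w^S\in\X$, $x+w^S\le u$, and $P(x+w^S)\ge P(x)+\frac\gamma4\big(1-e^{-\sum_s\kappa_s}\big)$.
\item[(b)] If $y^s-x\le Rb^s$ for all $s$, where $R\ge2$, then the hypothesis of (a) holds with $\kappa_s=2/R$.
\end{enumerate}
The same holds for any concave piecewise-linear functions on the grids in place of the $P_r$.
\end{proposition}

The route length enters the analysis only through the cost of the sweep.

\begin{proposition}\label{pr:sweep}
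The sweep uses at most $2L(A+1)$ probes. After it, $Az\le2b$.
\end{proposition}

Put $\gamma_j=\omega_j\OPT$ in tilt mode and $\gamma_j=\omega_j\tU(z)$ in sweep mode. Let $G_j$ be the value of $\max_\X\bP-P(x)$ at the start of epoch $j$, and let $G_J$ be its value after the last epoch. The key step is that each epoch either lowers the optimistic bound or certifies a real improvement.

\begin{proposition}\label{pr:epoch}
In either mode, if $G_j\le\gamma_j$ and $G_{j+1}>\gamma_j/2$, then $\tU(x^{\rm out})\ge\tU(x)+\gamma_j/336$.
\end{proposition}

\begin{proof}[{\bf Proof of Theorem~\ref{th:alg}}]
Since $z$ has been probed, \eqref{eq:margin} gives $u\ge z/2$. By concavity and \eqref{eq:pf},
\[
\bP_r(y_r)\le2n\bP_r(z_r/2)=2nP_r(z_r/2)\le2n\tU_r(z_r)\qquad\text{for } y\in\X .
\]
Hence $G_0\le\gamma_0$. Also, $g\le G_j$ for every $j$. If $G_J\le\gamma_J$, then $g\le2n\theta\OPT\le2\sigma\OPT$, and we use \eqref{eq:out}. Otherwise some epoch $j$ satisfies the hypothesis of Proposition~\ref{pr:epoch}, and the gain is at least $\gamma_j/336\ge g/336$. In both cases \eqref{eq:prod} holds deterministically with $c_0=1/336$ and $C_0=1$. Proposition~\ref{pr:grid} now gives the stated accuracy.

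A probe takes $O(J)$ rounds. A phase makes $O(JT)=O(J^2/\sigma)$ probes in tilt mode, and $O(LA+JT)=O(L+J(Ln)^{1/3})$ probes in sweep mode. Multiplying by the number of phases completes the proof.
\end{proof}

\section{Lower Bound Study}
We now prove Theorem~\ref{th:lower}. The optimal allocation follows one path of a random switching network. The remaining paths serve as decoys, so that ratings from a distant layer say little about where this path is.

\subsection{The Hard Instances}
Let $d$ be the largest integer with $W:=2^d\le N^2$. Put
\[
B=\big\lfloor\sqrt{W/128}\,/d\big\rfloor=\Omega(N/\log N),\qquad H=Bd,\qquad \eta=\frac1{4H}.
\]
Take the nodes $(h,v)$ with $0\le h\le H$ and $v\in\{0,1\}^d$. Layer $h$ joins $(h-1,v)$ to $(h,v)$ and to $(h,v')$, where $v'$ is $v$ with bit number $h\bmod d$ flipped. The four edges on a pair $\{v,v'\}$ form a \emph{switch}. Each switch is independently straight or crossed, with equal probability, and this selects two of its edges. The selected edges form $W$ node-disjoint paths. The one that starts at the source $v_0=(0,0)$ is the \emph{hidden path} $v_0,\dots,v_H$. Divide the layers into $B$ \emph{blocks} of $d$ consecutive layers. Within a block, exactly one route joins any entry node to any exit node.

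Every edge is a user, except that in layer 1 we keep only the two edges that leave the source. Let $E_h$ be the set of users in layer $h$. User $e$ has utility $\ell_e\min\{x_e,a_e\}$, where $a_e=1$ if $e$ is selected and $a_e=\eta$ otherwise. Write $\tilde x_e=\min\{x_e,a_e\}$, and write $\tilde x(F)$ for the sum over a set $F$ of edges. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the edges entering and leaving $v$, with the convention $\tilde x(\mathrm{in}(v_0))=1$. Nodes at levels $1,\dots,H-1$ are called internal.

We place these users in three different networks with unit capacities. In each, every feasible $x$ satisfies $x(E_h)\le1$ for all $h$, and there are numbers $\xi_h\ge0$ such that
\begin{equation}\label{eq:cons}
\tilde x(\mathrm{out}(v_h))\ge\tilde x(\mathrm{in}(v_h))-\xi_h\quad(0\le h<H),\qquad\sum_h\xi_h\le\OPT-\tU(x).
\end{equation}

\noindent{\bf A line.} Merge the nodes of level $H$. List all nodes in order of level, and put a link between consecutive nodes. Each edge is routed over the interval between its endpoints, and $\ell_e$ is the length of this interval. All users in $E_h$ cross the link between levels $h-1$ and $h$. The total utility is the sum of the link loads under $\tilde x$. The hidden path fills every link, so $\OPT=1+W(H-1)$. At an internal node, outflow minus inflow equals the load on its right minus the load on its left. Hence \eqref{eq:cons} holds with $\xi_h$ equal to one minus the $\tilde x$-load on the link to the right of $v_h$.

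\medskip\noindent{\bf Routes of at most three links.} Let $\ell_e=1$, and give each set $E_h$ a common link. For each internal node $v$, add a user whose rate $s_v$ is also her utility. Add two links that impose $x(\mathrm{in}(v))+s_v\le1$ and $x(\mathrm{out}(v))+s_v\le1$. The total utility is $\tilde x(E_1)+\sum_v(\tilde x(\mathrm{out}(v))+s_v)$, and each term is at most one. All terms equal one if we serve the hidden path and set $s_v=1$ off the path. So $\OPT=1+W(H-1)$. Since $\tilde x(\mathrm{in}(v))\le1-s_v$, \eqref{eq:cons} holds with $\xi_h$ equal to the deficit of the term that belongs to $v_h$.

\medskip\noindent{\bf A network with a small optimum.} Let $\ell_e=1$, and give each set $E_h$ a common link. For each internal node $v$ at level $h$, add a link shared by $\mathrm{in}(v)\cup(E_{h+1}\setminus\mathrm{out}(v))$. The hidden path at unit rate is feasible, so $\OPT=H$. The added links give \eqref{eq:cons} with $\xi_h=1-\tilde x(E_{h+1})$.

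\medskip
Since $H\le\sqrt W/11$, each network has at most $3WH\le n$ users. We have $\varepsilon\OPT\le1/4$ in the third network, and also in the first two when $\varepsilon\le1/n$. At each node of the hidden path, the unselected outgoing edge has $\tilde x_e\le\eta$. By \eqref{eq:cons} and induction along the path, a $(1-\varepsilon)$-optimal allocation therefore gives every edge of the hidden path a rate of at least
\begin{equation}\label{eq:half}
1-H\eta-\tfrac14=\tfrac12 .
\end{equation}

\subsection{Proof of Theorem~\ref{th:lower}}
Fix the random bits of a $K$-round algorithm, and regard its output as query number $K+1$. Say that a query $x$ \emph{exposes} a switch if $x_e\ge\eta/2$ for one of its edges. The feedback depends only on the settings of the exposed switches. Let $\mathcal Q_s$ be the set of switches exposed by query $s$. Since $x(E_h)\le1$, a query exposes at most $8H$ switches per layer, so $|\mathcal Q_s|\le8H^2$.

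We reveal additional settings as follows. After query $s$ has been chosen, we \emph{open} the unopened blocks one at a time from the left, revealing all their settings. We stop after the first \emph{fresh} block, meaning one in which the hidden path meets no switch of $\mathcal Q_1\cup\dots\cup\mathcal Q_{s-1}$, or when no block is left. We then reveal the settings in $\mathcal Q_s$. Each decision about what to reveal depends only on settings already revealed. The unrevealed settings therefore remain independent and uniform.

Let $D_s$ be the number of blocks that are still unopened after time $s$ and in which the hidden path meets $\mathcal Q_s$. Note that $D_s=0$ if no fresh block is found at time $s$.

Condition on the history up to the moment when some block is about to be opened at time $s$. The entry node of the hidden path is known. For each exit node $v$, the probability that the block is fresh and the path exits at $v$ is at most $2^{-d}=1/W$, because $d$ unrevealed switches must take prescribed settings. This event is independent of the settings of later blocks. Whatever those settings are, the $W$ paths leaving the exit nodes meet each later switch exactly twice in total. Hence
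\[
\E\big[D_s\mathbf 1\{\text{this block is fresh}\}\mid\text{history}\big]\le2|\mathcal Q_s|/W\le16H^2/W\le1/8 .
\]
Each block is opened at most once, so $\E\sum_sD_s\le B/8$.

Suppose that the algorithm succeeds. By \eqref{eq:half}, the hidden path meets $\mathcal Q_{K+1}$ in every block. A block that is never opened is counted in $D_{K+1}$. A block that is opened at time $s$ and is not fresh is counted in some $D_{s'}$ with $s'<s$. At most $K+1$ blocks are fresh. Thus $B\le K+1+\sum_sD_s$.

If $K+1\le B/2$, Markov's inequality bounds the success probability by $1/4$. The same bound holds after averaging over the algorithm's random bits, and hence for some fixed setting of the switches. \qed

\section{Discussion on User Feedback}
By Theorem~\ref{th:lower}, gradients cannot save more than logarithmic factors over utility values in the worst case. The same is true of accurate predictions up to twice the current rate.

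In contrast, suppose that users could evaluate arbitrary hypothetical rates. One probe at $\bar x$ would then reveal $P$, and Proposition~\ref{pr:grid} alone would give $O(\log^2(n/\varepsilon))$ rounds. The polynomial cost in Theorem~\ref{th:main} is therefore the cost of the utilities being unknown to the users themselves.

\section{Discussion on Nonconcave Utilities}
Unlike the stationarity result of \cite{ji}, our theorems assume concavity. They cannot hold for sums of general nonconcave utilities.

Take one link of unit capacity. Give one uniformly random user the utility $(4n)^{2x}$, and give all others $(4n)^{2\min\{x,1/2\}}$. The optimum is at least $16n^2$, while the total utility is at most $4n^2$ unless the special user receives more than $1/2$. At most one user can exceed $1/2$ in any allocation, and the ratings of all users agree up to that rate. So $K$ rounds achieve half of the optimum with probability at most $(K+1)/n$.

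The results do cover a common class of nonconcave utilities when the objective is proportional fairness in utility, that is, the geometric mean of the $\tU_r(x_r)$. Suppose that each $\tU_r$ is positive, continuous, nondecreasing and log-concave, as logistic sigmoids are. Suppose also that $\tU_r(\bar x_r)\le\Gamma\,\tU_r(0)$. The functions $\ln(\tU_r/\tU_r(0))$ satisfy Assumption~\ref{as} and are at most $\ln\Gamma$. Applying Theorem~\ref{th:alg} or \ref{th:general} to them with accuracy $\varepsilon/(1+\ln\Gamma)$ gives the global maximum of the geometric mean within a factor $1-\varepsilon$.

The utilities in the example above belong to this class. For log-concave utilities, then, the fair allocation can be learned in $\widetilde O(n^{1/3})$ rounds, while maximizing the sum can require $\Omega(n)$.

\section{Conclusion and Future Work}
We have determined, up to logarithmic factors, how many rounds of user feedback NUM needs as a function of the number of users and the accuracy. Surrogate tuning attains the optimal $1/\varepsilon$ rate on all networks, and the optimal $n^{1/3}$ rate on networks with short routes.

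Three questions remain. We do not know an efficient algorithm that matches Theorem~\ref{th:general} on long routes. Our $1/\varepsilon$ lower bound uses long routes, and for $L=3$ the construction gives only about $\varepsilon^{-1/3}$. Finally, our analysis assumes exact ratings and exact lower-level solutions, and the effect of errors in either remains to be studied.

\appendix
\bigskip\noindent{\bf\LARGE Appendix}

\section{Proof of Proposition~\ref{pr:grid}}
Let $x^*$ be optimal. Put $y=(1-\theta)x^*+\theta z$ and $w=(x+y)/2$, both of which lie in $\X$. Then $\tU(y)\ge(1-\theta)\OPT$ and $\delta_r\le\theta y_r$.

Suppose that $|y_r-x_r|\ge\delta_r$. Then some grid point $p$ lies between $w_r$ and $y_r$. Consider the chord of $\tU_r$ between $x_r$ and $y_r$. The function $P_r$ is at least this chord at $x_r$ and at $p$, and hence at $w_r$ by concavity. So $P_r(w_r)\ge\frac12(\tU_r(x_r)+\tU_r(y_r))$.

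Suppose instead that $|y_r-x_r|<\delta_r$. Then $x_r-\delta_r$ is a grid point in $[(1-2\theta)y_r,w_r]$, so $P_r(w_r)\ge(1-2\theta)\tU_r(y_r)$. Also $x_r\le(1+\theta)y_r$, so $\tU_r(x_r)\le(1+\theta)\tU_r(y_r)$.

In both cases $P_r(w_r)\ge\frac12(\tU_r(x_r)+\tU_r(y_r))-\frac52\theta\,\tU_r(y_r)$. Summing over $r$ gives $g\ge\frac12(\OPT-\tU(x))-3\theta\OPT$, which proves the first claim.

Next, $\tU(x)\ge\tU(x^{\rm in})-\sigma\OPT$. Together with \eqref{eq:prod} and the first claim, this gives
\[
\OPT-\E\,\tU(x^{\rm out})\le(1-c_0/2)\big(\OPT-\tU(x^{\rm in})\big)+(C_0+4)\sigma\OPT .
\]
After $k$ phases, the expected gap is at most $\big((1-c_0/2)^k+2(C_0+4)\sigma/c_0\big)\OPT$. Take $\sigma=c_0\varepsilon/(12(C_0+4))$ and $k=\lceil(2/c_0)\ln(6/\varepsilon)\rceil$. \qed

\section{Proof of Proposition~\ref{pr:avg}}
(a) We have
\[
x+w^s=(1-\kappa_s)(x+w^{s-1})+\tfrac34\kappa_sx+\tfrac14\kappa_sy^s ,
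\]
so $x+w^s\in\X$ by induction. Since $w^s\le b^s$, this point lies in the range already rated, where $P=\bP^s$. Concavity of $\bP^s$ and the inequality $\bP^s\ge P$ give
\[
P(x+w^s)-P(x)\ge(1-\kappa_s)\big(P(x+w^{s-1})-P(x)\big)+\kappa_s\gamma/4 .
\]
Iterating gives $P(x+w^S)-P(x)\ge\frac\gamma4\big(1-\prod_s(1-\kappa_s)\big)$, which implies the claim.

(b) The vector $w^{s-1}$ is a nonnegative combination, with total weight at most one, of the vectors $(y^{s'}-x)/4$ with $s'<s$. By \eqref{eq:margin}, each of them is at most $b^s/2$. Hence $w^s\le b^s/2+(2/R)Rb^s/4=b^s$. \qed

\section{Proof of Proposition~\ref{pr:sweep}}
The targets on link $l$ sum to at most $(A+1)c_l$. Suppose that user $r$ does not fit into some class on link $l$. Since $t_r\le c_l$, this class already has a member on $l$, whose target is at least $t_r$. The load of the class on $l$ is thus at least $t_r$ and more than $c_l-t_r$, so it exceeds $c_l/2$.

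Fewer than $2(A+1)$ classes can have such a load on one link. User $r$ is therefore excluded from fewer than $2L(A+1)$ classes, which proves the first claim.

Each user is probed at her target. Hence $b_r=\infty$, or $Az_r\le2b_r$ by \eqref{eq:margin}. \qed

\section{Proof of Proposition~\ref{pr:epoch}}
We drop the index $j$. Let $\bP^s$, $b^s$ and $U^s$ be the model, margins and surrogate before the probe of step $s$. Let $y^s=\mathrm{NUM}(U^s)$ and $\Phi_s=U^s(y^s)$.

\medskip\noindent{\bf The surrogate is close to the model.} We claim that $\bP^s-\gamma/4\le U^s\le\bP^s$ on $\X$. The upper bound is clear. In tilt mode, the logarithm in \eqref{eq:tilt} is at most $3J$, and $\bP^s\le(1+\omega)\OPT$ on $\X$ because $G_j\le\gamma$. Therefore
\[
\bP^s-U^s\le3J\alpha(1+\omega)\OPT=\tfrac18\min\{1,\omega\}(1+\omega)\OPT\le\gamma/4 .
\]
In sweep mode we use $\psi(t)\le t\ln t$ for $t\ge1$, together with \eqref{eq:pf}, to get
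\[
\sum_r\psi\Big(\frac{y_r-x_r}{Az_r}\Big)\le\frac{n\ln n}{A}\le(Ln)^{2/3}\le T^2 .
\]
Since $\tau T^2=\gamma/4$, the claim follows. The hypotheses on $G_j$ and $G_{j+1}$ now give
\begin{equation}\label{eq:phi}
P(x)+\gamma/4\le\Phi_s\le\bP^s(y^s)\le P(x)+\gamma\qquad(0\le s\le T).
\end{equation}

\noindent{\bf Half of the steps move little.} For $s\ge1$ define
\[
\beta_r^s=U_r^{s-1}(y_r^{s-1})+(U_r^{s-1})'(y_r^{s-1};\,y_r^s-y_r^{s-1})-U_r^{s-1}(y_r^s),
\]
where the middle term is a one-sided directional derivative. By concavity, $\beta_r^s\ge0$. Since $y^{s-1}$ maximizes $U^{s-1}$ over $\X$, the directional derivatives have a nonpositive sum. Also $U^s\le U^{s-1}$. Hence $\sum_r\beta_r^s\le\Phi_{s-1}-\Phi_s$. By \eqref{eq:phi}, at least $T/2$ of the steps $s\in\{1,\dots,T\}$ satisfy $\sum_r\beta^s_r\le2\gamma/T$. Call these steps \emph{calm}.

\medskip\noindent{\bf Sweep mode.} Fix a calm step $s$ and a user $r$. Put
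\[
t=\max\Big\{1,\frac{y_r^{s-1}-x_r}{Az_r}\Big\},\qquad t'=\frac{y^s_r-x_r}{Az_r}.
\]
Suppose that $t'\ge t$. The model $\bP_r^{s-1}$ makes a nonnegative contribution to $\beta^s_r$, and both $\psi$ and $\psi'$ vanish on $(-\infty,1]$. Therefore
\[
8T\ge\beta_r^s/\tau\ge\psi(t')-\psi(t)-\psi'(t)(t'-t)=t\,\psi(t'/t)\ge t'/t-2 .
\]
The last step uses $t\ge1$ and the tangent to $\psi$ at $e$. So $t'\le(8T+2)t$, which also holds when $t'<t$.

By \eqref{eq:margin} and Proposition~\ref{pr:sweep}, $Az_rt\le2b_r^s$. Thus $y^s-x\le20Tb^s$. Apply Proposition~\ref{pr:avg} to the calm steps, with $R=20T$ and with $\gamma/4$ in place of $\gamma$. By \eqref{eq:out}, the gain is at least $\frac\gamma{16}(1-e^{-1/20})\ge\gamma/336$.

\medskip\noindent{\bf Tilt mode.} For a calm step, put $\hat y^s_r=\min\{y_r^s,\,2\max\{y_r^{s-1},\delta_r\}\}$. For $t\in(\hat y_r^s,y_r^s)$, the logarithm in \eqref{eq:tilt} exceeds its value at $y_r^{s-1}$ by at least one. For almost every such $t$, the slope of $U_r^{s-1}$ at $t$ is therefore smaller than its right slope at $y_r^{s-1}$ by at least $\alpha(\bP_r^{s-1})'(t)\ge\alpha(\bP_r^s)'(t)$. Integrating gives
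\[
\beta_r^s\ge\alpha\big(\bP_r^s(y_r^s)-\bP_r^s(\hat y_r^s)\big).
\]
Since $j<J$, we have $\omega\ge4n\theta>2\sigma$. So $\alpha\ge\sigma/(12J)$ and $\alpha T\ge16$. With \eqref{eq:phi}, this yields
\[
\bP^s(\hat y^s)\ge\bP^s(y^s)-\frac{2\gamma}{\alpha T}\ge P(x)+\frac\gamma8 .
\]
Moreover, \eqref{eq:margin} gives
\[
\hat y_r^s-x_r\le\max\{2(y_r^{s-1}-x_r)+x_r,\ 2\delta_r\}\le(4+2/\sigma)b_r^s\le(3/\sigma)b_r^s .
\]
Apply Proposition~\ref{pr:avg} to the points $\hat y^s\in\X$, with $R=3/\sigma$ and with $\gamma/8$ in place of $\gamma$. Since $T\ge R$, the gain is at least $\frac\gamma{32}(1-e^{-1})\ge\gamma/336$. \qed

\section{Proof of Theorem~\ref{th:general}}
We keep the phases, the grids, the three initial probes and the last line of Algorithm~\ref{alg}. Statements \eqref{eq:pf}, \eqref{eq:margin} and \eqref{eq:out}, and Propositions~\ref{pr:grid} and~\ref{pr:avg}, use only the properties of $\X$ assumed in Theorem~\ref{th:general}. By Proposition~\ref{pr:grid} and Markov's inequality, it suffices to obtain \eqref{eq:prod} with $O(n^{1/3}J^5)$ probes per phase.

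The sweep is replaced by probes at averages of samples from a posterior distribution. We need the following lemma.

\begin{lemma}\label{le:sample}
Let $\rho>0$ and $\zeta\in(0,1]$. Let $X$ be a bounded random variable with $X\le2^{3J}\rho$, $\E X\ge-\rho$ and $v:=\E[X\mathbf 1\{X\ge4\rho\}]\ge\zeta\rho$. For some $k\in\{1,2,4,\dots,2^{3J}\}$, the mean of $k$ independent copies of $X$ is at least $2\rho$ with probability at least $\zeta/(2304J)$.
\end{lemma}
\begin{proof}
Put $\nu=v+5\rho$. The negative part of $X$ satisfies $\E X_-=\E X_+-\E X\le\nu$, and $v/\nu\ge\zeta/6$. We have $v\le\sum_t2t\Pr(X\ge t)$, where $t$ ranges over $2^i\rho$ with $2\le i\le3J$. For one such $t$, therefore, $p=\Pr(X\ge t)$ satisfies $pt\ge v/(6J)$.

If $t<8\nu$, then $p\ge\zeta/(288J)$, and $k=1$ works.

Otherwise let $k$ be the power of two in $(t/(16\nu),t/(8\nu)]$. Then $kp\ge\zeta/(576J)$, so some copy is at least $t$ with probability at least $1-e^{-kp}\ge\zeta/(1152J)$. By Markov's inequality, the negative parts of the copies sum to at most $t/4$ with probability at least $1/2$. Both events are increasing in the copies. By Harris's inequality \cite{harris}, increasing events of independent real random variables are nonnegatively correlated. On the intersection of the two events, the mean is at least $3t/(4k)\ge6\nu\ge2\rho$.
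\end{proof}

\noindent{\bf Reduction to a finite game.} Observe $\tU(z)$ in one round. Obtain $\widehat P_r$ from $P_r$ by rounding each slope down to a multiple of $\theta\tU(z)/\bar x_r$, keeping the value zero at zero. Then $\widehat P_r$ is concave, and $0\le P-\widehat P\le\sigma\OPT$. The ratings determine $\widehat P_r$ on $[0,u_r]$.

Let $\mathcal C$ be the set of all tuples $Q=(Q_r)$ of concave nondecreasing piecewise-linear functions on the grids that vanish at zero, have slopes of this form, and are at most $n\tU(z)$. This set is finite and contains $\widehat P$. For $\gamma>0$, let $\mathcal C_\gamma=\{Q\in\mathcal C:\max_\X Q\ge Q(x)+\gamma\}$.

A probing strategy starts after the initial probes and observes each $Q_r$ on $[0,u_r]$. It \emph{wins} if at the end some $y\in\X$ with $y\le u$ has $Q(y)\ge Q(x)+\gamma/24$. We prove the following statement below.
\begin{quote}
$(*)$ For every prior on $\mathcal C_\gamma$, some strategy with $O(n^{1/3}J^4)$ probes wins with probability at least $1/2$.
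\end{quote}
A probe matters only through the grid points that it reaches, so there are finitely many deterministic strategies of this length. By von Neumann's minimax theorem, $(*)$ gives one randomized strategy that wins with probability at least $1/2$ against every $Q\in\mathcal C_\gamma$.

Run this strategy on $\widehat P$ for each $\gamma=\omega_j\tU(z)$, $0\le j\le J$. Each run uses only the initial probes and its own, and stops if its observations are inconsistent with $\mathcal C_\gamma$. Put $\hat g=\max_\X\widehat P-\widehat P(x)$, so that $g-\sigma\OPT\le\hat g\le n\tU(z)$.

If $\hat g\le2\sigma\OPT$, then $g\le3\sigma\OPT$, and \eqref{eq:out} suffices. Otherwise one run has $\hat g/2\le\gamma\le\hat g$. When it wins, \eqref{eq:out} gives $\tU(x^{\rm out})\ge\tU(x)-\sigma\OPT+\hat g/48$. When it does not, we still have $\tU(x^{\rm out})\ge\tU(x)$. So \eqref{eq:prod} holds in all cases with $c_0=1/96$ and $C_0=1$. It remains to prove $(*)$.

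\medskip\noindent{\bf The strategy.} Fix a maximizer $x+X\in\X$ of each $Q$, so that $X$ is a random vector. Let $T=\lceil5000n^{1/3}J^2\rceil$ and $I=3J+1$. The strategy has $I$ stages of $T$ steps. Let $\E_s$ denote expectation given the history before step $s$, and put $\Delta^s=\E_sX$.

In step $s$, first probe $x+\Delta^s$. Then, for each $k\in\{1,2,4,\dots,2^{3J}\}$, probe $x$ plus the mean of $k$ independent samples of $X$, drawn from its posterior at the start of the step. All these points lie in $\X$, and there are $O(n^{1/3}J^4)$ probes in total.

Let $b^s$ and $\overline Q^s$ be the margins and the optimistic model before step $s$. The value $Q(x)$ is known from the start, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\overline Q^s(x+\Delta^s)\ge\E_s\overline Q^s(x+X)\ge\E_sQ(x+X)\ge Q(x)+\gamma .
\end{equation}
For a stage $i\ge2$, let $\mu_r^i$ be a median of the negative parts $(\Delta_r^{s'})_-$ over the steps $s'$ of stage $i-1$. Say that user $r$ \emph{overshoots} at step $s$ of stage $i\ge2$ if
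\[
\Delta_r^s>\frac T{16}\max\{b_r^s,\mu_r^i\}.
\]

\noindent{\bf Overshoots are rare.} The \emph{level} of an overshoot is the least $\rho\in\{\delta_r,2\delta_r,\dots,2^{3J}\delta_r\}$ with $\rho\ge\max\{b_r^s,\mu_r^i\}$. Fix $r$ and $\rho$, and put
\[
h=T\rho/64\ge4\rho,\qquad \zeta=4608J^2/T\le1,\qquad Z_s=\E_s(X_r-h)_+ .
\]
At an overshoot of level $\rho$ we have $\Delta_r^s>2h$, and hence $Z_s>h$. After it, $b_r>\rho$. So user $r$ overshoots at level $\rho$ at most once.

The sequence $Z_s$ is a nonnegative martingale. By the maximal inequality, the probability that it falls below $\zeta\rho$ and later exceeds $h$ is at most $\zeta\rho/h=64\zeta/T$.

Call a step \emph{active} if $b_r^s\le\rho$, $\Delta_r^s\ge-\rho$ and $Z_s\ge\zeta\rho$. Outside the event just bounded, an overshoot at level $\rho$ is preceded by at least $T/2$ active steps, by the definition of the median. All of these steps must leave $b_r\le\rho$. By Lemma~\ref{le:sample}, an active step probes user $r$ at a rate of at least $x_r+2\rho$ with conditional probability at least $\zeta/(2304J)=2J/T$, and this makes $b_r>\rho$. The probability that the first $\lceil T/2\rceil$ active steps exist and all fail to do so is at most $e^{-J}\le1/n$.

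Summing over users and levels, the expected number of overshoots is at most
\[
n(3J+1)\Big(\frac{64\zeta}T+\frac1n\Big)\le\frac{256\cdot4608\,nJ^3}{T^2}+4J\le\frac T8 .
\]
Hence, with probability at least $1/2$, there are at most $T/4$ overshoots. We show that the strategy then wins.

\medskip\noindent{\bf Averaging.} Select the steps at which no user overshoots. We apply Proposition~\ref{pr:avg}(a) to the points $x+\Delta^s$, giving the weight $\kappa^{(i)}=2^{i-I}/(4T)$ to each selected step of stage $i$. The weights sum to at most $1/2$. At a selected step $s$ of stage $i$, therefore,
\[
w^s=\tfrac14\kappa^{(i)}\Delta^s+\tfrac14\sum_{s'<s\text{ selected}}\lambda_{s'}\Delta^{s'},
\]
where each $\lambda_{s'}$ lies between half the weight of step $s'$ and its full weight. We must check that $w_r^s\le b_r^s$. By \eqref{eq:margin}, the earlier steps with $\Delta_r^{s'}>0$ contribute at most $b_r^s/4$ in total.

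In stage 1, the first term is at most $2^{-3J}\bar x_r/4\le b_r^s/4$, so $w_r^s\le b_r^s$.

In a stage $i\ge2$, there is no overshoot at $s$, so the first term is at most
\[
\kappa^{(i)}T(b_r^s+\mu_r^i)/64\le b_r^s/256+\kappa^{(i)}T\mu_r^i/64 .
\]
At least $T/4$ selected steps of stage $i-1$ have $(\Delta_r^{s'})_-\ge\mu_r^i$, and each of them has $\lambda_{s'}\ge\kappa^{(i)}/4$. The negative terms thus contribute at most $-\kappa^{(i)}T\mu_r^i/64$. This cancels the last term above, so again $w_r^s\le b_r^s$.

The selected steps of the last stage alone have total weight at least $3/16$. By \eqref{eq:jensen} and Proposition~\ref{pr:avg}(a), some $y\in\X$ with $y\le u$ satisfies
\[
Q(y)-Q(x)\ge\tfrac\gamma4(1-e^{-3/16})\ge\gamma/24 .
\]
This proves $(*)$ and the theorem. \qed

\end{document}
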